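# Distribution-free Adaptation to the Target Model and the Role of the Folds in Cross-validation over Exponentially Large Learning Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a cross-validation error over a large family $\mathbb C$ of models is meant to give an error governed by the simplest model that contains the target. The available bounds depend instead on $\log|\mathbb C|$ or on the largest model. For least squares, we train on one of $K$ folds and validate on the others. We prove that $\log|\mathbb C|$ in the classical oracle inequality can then be replaced by $\log\sum_{\mathcal M\in\mathbb C}e^{-cK\dim\mathcal M}$. This holds for every family of linear models and every input distribution, provided the response is bounded and its conditional variance is bounded below. Over all subsets of $d$ variables with a joint density, unpenalized cross-validation therefore attains the sparse rate $k\log(ed/k)/N$ and selects $O(k)$ variables on average. For Gaussian noise, the required number of folds has a sharp threshold at $2\log_2d$, and a single split is worse by a power of $d$. For the 0-1 loss, adaptation is impossible: up to a logarithmic factor, the best worst-case error over all splitting schemes is $\min\{\sqrt{d/N},(k/N)^{1/4}\}$.

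## 1. Introduction

Prior information about a learning problem is often qualitative. One may know that few variables matter without knowing which ones. Such knowledge does not single out a small hypothesis space. It does single out a family of candidate models, one of which is expected to be small and to contain a good hypothesis. Marcondes and Peixoto [MP] organize such families as *Learning Spaces* and propose to minimize a cross-validation error over them.

The proposal pays off if the resulting error is governed by the *target model*, the simplest candidate that contains an optimal hypothesis. We then say that the procedure *adapts*. The bounds of [MP] do not show this, since the sample they require for selection grows with the dimension of the largest candidates. Nor do the classical oracle inequalities, which charge the logarithm of the number of candidates. For the subsets of $d$ variables both quantities are of order $d$, which is also the price of not selecting at all.

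In this paper, we determine when cross-validation, with no penalty added, adapts over an exponentially large family. Under the quadratic loss it does, provided the training fraction is below a threshold set by the Learning Space. Under the 0-1 loss it does not, however the sample is split.

## 2. Background

Consider bounded regression with a sample of size $N$, split into training samples of size $m$ and validation samples of size $N-m$. Let $R(\mathcal M)$ be the average excess risk of the hypotheses trained in model $\mathcal M$, and let $\hat{\mathcal M}$ minimize the cross-validation error in $\mathbb C$. The classical oracle inequality [GKKW, VDL, LM] has the form

$$
(1-\theta)\,\mathbb E R(\hat{\mathcal M})\le\min_{\mathcal M\in\mathbb C}\mathbb E R(\mathcal M)+\frac{C\log|\mathbb C|}{\theta(N-m)},\qquad 0<\theta<1. \tag{2.1}
$$

If $|\mathbb C|=2^d$, the remainder is of order at least $d/N$. The minimax rate for a target with $k$ relevant variables is $k\log(ed/k)/N$ [RWY]. It is attained by penalties designed for large families [FG, BM].

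### 2.1. Related work

In fixed dimension, shrinking the training fraction acts asymptotically as a larger penalty, and a vanishing fraction gives consistent selection [S93, S97, Z]. Comparisons of finitely many procedures are studied in [Y, L]. Training on one fold and validating on the rest appears in [YF, L]. Feng and Yu [FY] prove consistency in high dimension within a restricted list of candidates, under conditions on the design and the signal.

For exponential collections, Arlot and Celisse [AC11] observed that "nearly nothing is known" about cross-validation. Their survey [AC10] raises the possibility that it works when the training size is small and well chosen. The usual remedy is to minimize the training error for each model size and to cross-validate only the size [N, AC11]. Similarly, one may cross-validate a single penalty parameter [CLC]. We know of no earlier proof of adaptation for direct minimization over the whole family.

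Comparisons with a single split [BKL, AL] and minimax limits for $K$-fold cross-validation [NUW] mainly concern the accuracy of the risk estimate. Here we study the risk of the selected model.

### 2.2. Main contributions

Theorem 4.1 replaces $\log|\mathbb C|$ in (2.1) by $\log\sum_{\mathcal M}e^{-c\theta^2K\dim\mathcal M}$. For variable selection, this turns $d$ into $de^{-c\theta^2K}$. It needs no moment, eigenvalue or small-ball condition on the inputs, and it allows heteroscedastic noise and misspecified models. This confirms the possibility raised in [AC10] and gives bounds in terms of the target model, as sought in [MP]. The rates themselves are classical. What is new is that cross-validation attains them unaided.

The proof rests on a *lower* bound for the estimation error. Least squares in dimension $r$ has an out-of-fold error of order at least $r/m$, except with probability $e^{-cKr}$. This small probability pays for the union bound over the models.

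Theorem 5.1 and Proposition 5.2 locate the threshold exactly for Gaussian noise. They also show that a small training fraction and the use of several splits are both needed. Theorem 6.1 gives the worst-case rate of the best splitting scheme for linear classifiers.

### 2.3. Paper structure

Section 3 fixes the framework. Sections 4, 5 and 6 treat the bounded quadratic, unbounded quadratic and 0-1 losses. Section 7 contains final remarks and Section 8 the proofs. The standard results we use are stated in Appendix A.

## 3. Model selection by cross-validation

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent with distribution $P$. For a given loss, $L(h)$ is the risk of $h$, $L_S(h)$ is its mean loss over the indices in $S$, and $L_N(h)$ is its mean loss over the whole sample. The family $\mathbb C$ is finite. We write $\dim\mathcal M$ for the linear dimension in regression and the VC dimension in classification. Minimizers are assumed to exist and to be measurable.

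### 3.1. Model risk estimation

A *splitting scheme* is a probability distribution $\pi$ on the nonempty proper subsets of $\{1,\dots,N\}$. If $\hat h^S_{\mathcal M}\in\mathcal M$ is the hypothesis trained on $S$, the cross-validation error is

$$
\hat L(\mathcal M)=\sum_S\pi_S\,L_{S^c}\big(\hat h^S_{\mathcal M}\big). \tag{3.1}
$$

The selected model $\hat{\mathcal M}$ is a minimizer of $\hat L$ of least dimension.

In *reversed $K$-fold cross-validation*, $N=Km$ with $K\ge2$, the indices are divided into folds $F_1,\dots,F_K$ of size $m$, and $\pi$ is uniform on the folds. We write $\hat h^{(j)}_{\mathcal M}$ for the hypothesis trained on $F_j$.

In regression, the models are finite-dimensional vector spaces of functions, $\{0\}\in\mathbb C$, and training is by ordinary least squares. A model is *admissible* if its least squares solution is unique on every training sample. This depends only on the inputs. When the solution is not unique we put $\hat h^S_{\mathcal M}=0$, and we discard the model by setting $\hat L(\mathcal M)=\infty$.

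### 3.2. Target model and estimation errors

Let $h^\star$ minimize $L$ over the union of the models, and put $L(\mathcal M)=\inf_{h\in\mathcal M}L(h)$. A target model $\mathcal M^\star$ is one of least dimension that contains such a minimizer.

In the terminology of [MP], the *type III error* is $L(\hat{\mathcal M})-L(h^\star)$, and the *type IV error* of a final hypothesis $\hat h$ is $L(\hat h)-L(h^\star)$. The final hypothesis may minimize the empirical risk in $\hat{\mathcal M}$ on the same sample (*learning by reusing*) or on a new sample of size $N$ (*learning with an independent sample*).

### 3.3. Learning Spaces generated by features

We measure the size of $\mathbb C$ by

$$
\Phi(\lambda)=\log\sum_{\mathcal M\in\mathbb C}e^{-\lambda\dim\mathcal M},\qquad\text{so that }\Phi(0)=\log|\mathbb C|.
$$

We say that $\mathbb C$ is *generated by $J$ features* if every model is spanned by a subset of $J$ fixed functions. There are then at most $\binom Jr$ models of dimension $r$, so

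$$
\Phi(\lambda)\le J\log(1+e^{-\lambda})\le Je^{-\lambda}. \tag{3.2}
$$

The *variable selection Learning Space* consists of the spans of all subsets of the $d$ coordinates, and has $J=d$. The partition lattice for linear regression of [MP] has $J\le2^d$.

## 4. Learning via model selection with a bounded quadratic loss

Let $f(x)=\mathbb E[Y\mid X=x]$. We assume that, for some $\kappa>0$,

$$
|Y|\le1\quad\text{and}\quad\operatorname{Var}(Y\mid X)\ge\kappa\qquad\text{almost surely}. \tag{4.1}
$$

Predictions are clipped when they are evaluated. With $Tu=\max\{-1,\min\{u,1\}\}$, the loss is $(Th(x)-y)^2$. Thus $L(h)-L(f)=\|Th-f\|^2$, where $\|\cdot\|$ is the $L^2(P)$ norm.

We use reversed $K$-fold cross-validation, and define

$$
R(\mathcal M)=\frac1K\sum_{j=1}^K\big\|T\hat h^{(j)}_{\mathcal M}-f\big\|^2,\qquad q(\mathcal M)=\mathbb P(\mathcal M\text{ is not admissible}).
$$

The quantity $R(\hat{\mathcal M})$ bounds the type III error. By convexity, it also bounds the excess risk of the averaged hypothesis $\bar h=K^{-1}\sum_jT\hat h^{(j)}_{\hat{\mathcal M}}$.

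### 4.1. Deviation bound and oracle inequality

**Theorem 4.1.** *Assume (4.1). There is $c_\kappa>0$, depending only on $\kappa$, such that the following holds for every $\mathbb C$, every $K\ge2$ and every $\theta\in(0,1)$.*

*(a) For $x>0$, with probability at least $1-e^{-x}$, every $\mathcal M\in\mathbb C$ satisfies*

$$
(1-\theta)R(\mathcal M)+c_\kappa\theta\,\frac{\dim\mathcal M}{m}\le\hat L(\mathcal M)-L_N(f)+\frac{32\,[\Phi(c_\kappa\theta^2K)+x]}{\theta N}.
$$

*(b) The selected model satisfies*

$$
\mathbb E\Big[(1-\theta)R(\hat{\mathcal M})+c_\kappa\theta\,\frac{\dim\hat{\mathcal M}}{m}\Big]\le\min_{\mathcal M\in\mathbb C}\big\{\mathbb ER(\mathcal M)+q(\mathcal M)\big\}+\frac{32\,\Phi(c_\kappa\theta^2K)}{\theta N}.
$$

If $X$ has a density on $\mathbb R^d$, then $q(\mathcal M)=0$ for every space of affine functions of dimension at most $m$.

### 4.2. Adaptation to the target model

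**Corollary 4.2.** *Assume (4.1), and let $\mathbb C$ be generated by $J$ features. Let $1\le k\le J$ and $K\ge\max\{2,(4/c_\kappa)\log(eJ/k)\}$. For every $\mathcal M\in\mathbb C$ with $\dim\mathcal M\le k$ and $q(\mathcal M)=0$,*

$$
\mathbb ER(\hat{\mathcal M})+c_\kappa\frac{\mathbb E\dim\hat{\mathcal M}}{m}\le8\inf_{h\in\mathcal M}\|h-f\|^2+\frac{40\,kK}{N}.
$$

*If moreover $f\in\mathcal M$, then $\mathbb E\dim\hat{\mathcal M}\le40k/c_\kappa$. In that case, let $\hat h$ minimize the empirical clipped loss in $\hat{\mathcal M}$, by reusing or with an independent sample. Then, with $C_\kappa$ depending only on $\kappa$,*

$$
\mathbb E\big[L(\hat h)-L(f)\big]\le C_\kappa\,\frac{k\,[K+\log(JN)]}{N}. \tag{4.2}
$$

For variable selection, $K$ of order $\log(ed/k)$ gives $\bar h$ the rate $k\log(ed/k)/N$. Taking $K$ of order $\log(ed)$ gives $k\log(ed)/N$ for all $k$ at once. In both cases $d$ may be much larger than $N$.

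The conditions on the variance and on $q$ can be enforced by perturbing the data once. Fix $\eta>0$, and take independent standard Gaussian vectors $G_i$ and independent fair signs $\varepsilon_i$. Run the procedure over the variable selection Learning Space on the data $(X_i+\eta G_i,\,(Y_i+\varepsilon_i)/2)$. Return $\tilde h(x)=2\,\mathbb E_G\,\bar h(x+\eta G)$, with $G$ standard Gaussian.

**Corollary 4.3.** *There is an absolute constant $C$ such that, for every distribution on $\mathbb R^d\times[-1,1]$, every $1\le k\le d$ and every $K\ge C\log(ed/k)$,*

$$
\mathbb E\|\tilde h-f\|^2\le8\inf_{w:\,|\operatorname{supp}w|\le k}\Big\{\|\langle w,\cdot\rangle-f\|^2+\eta^2|w|^2\Big\}+\frac{160\,kK}{N}.
$$

## 5. Learning via model selection with an unbounded quadratic loss

For Gaussian noise the critical number of folds can be computed. In this section the inputs $x_1,\dots,x_N$ are arbitrary and fixed, and $Y_i=f(x_i)+\xi_i$ with independent $\xi_i\sim N(0,\sigma^2)$. The loss is $(h(x)-y)^2$, without clipping. We learn by reusing, so $\hat h$ is the least squares fit in $\hat{\mathcal M}$ on the whole sample. The procedure does not use $\sigma$.

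Write $\|g\|_N^2=N^{-1}\sum_ig(x_i)^2$ and

$$
\bar R(\mathcal M)=\frac1{K(N-m)}\sum_{j=1}^K\sum_{i\notin F_j}\mathbb E\big(\hat h^{(j)}_{\mathcal M}(x_i)-f(x_i)\big)^2.
$$

**Theorem 5.1.** *For reversed $K$-fold cross-validation and every $\theta\in(0,1)$,*

$$
\theta\,\mathbb E\|\hat h-f\|_N^2\le\min_{\mathcal M\text{ admissible}}\bar R(\mathcal M)+\frac{2\sigma^2}{(1-\theta)N}\,\Phi\Big(\frac{K-1}2\log(2-\theta)+\log\theta\Big).
$$

*In particular, suppose that $\mathbb C$ is generated by $J$ features and $K\ge(2+\epsilon)\log_2J$ with $\epsilon>0$. Then, with $C_\epsilon$ depending only on $\epsilon$,*

$$
\mathbb E\|\hat h-f\|_N^2\le C_\epsilon\Big(\min_{\mathcal M\text{ admissible}}\bar R(\mathcal M)+\frac{\sigma^2}N\Big). \tag{5.1}
$$

One orthogonal design gives three converses.

**Proposition 5.2.** *Consider the variable selection Learning Space, and let the inputs consist of $n$ copies of each basis vector $e_1,\dots,e_d$. Put $\mathcal R=N\sigma^{-2}\,\mathbb E\|\hat h-f\|_N^2$.*

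*(i) Let $f=0$, and use reversed $K$-fold cross-validation with $n/K$ copies of each $e_a$ in each fold. Then $\mathcal R\ge d\,2^{-K/2}/(2K)$.*

*(ii) Let $f=0$ and $\tau>0$. Use any scheme in which every training sample has at least $\tau n$ copies of each $e_a$, and each $e_a$ occurs in some validation sample. Then $\mathcal R\ge\frac d4\,\mathbb P(\chi_1^2>2+2/\tau)$.*

*(iii) Use a single split whose training sample has the same number of copies of each $e_a$. Then $\mathcal R\ge c\,d^{2/3}$ for some linear $f$ that depends on one variable, where $c>0$ is absolute.*

When $f=0$ we have $\bar R(\{0\})=0$. So, by (i), inequality (5.1) fails as $d\to\infty$ if $K\le(2-\epsilon)\log_2d$. The threshold $2\log_2d$ is therefore sharp. It is the counterpart for cross-validation of the minimal penalty of [BM].

By (ii), no scheme satisfies such an inequality unless $\tau=O(1/\log d)$. Stratified ordinary $K$-fold cross-validation and leave-one-out have $\tau\ge1/2$. They gain at most a constant factor over least squares on all variables.

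In the situation of (iii), stratified reversed folds give $\bar R(\mathcal M^\star)=K\sigma^2/N$. With $K=\lceil3\log_2d\rceil$, Theorem 5.1 gives $\mathcal R=O(\log d)$. Averaging over folds thus reduces $d^{2/3}$ to $\log d$.

## 6. Learning via model selection with the 0-1 loss

Let $Y\in\{-1,1\}$. For $w\in\mathbb R^d$, put $h_w(x)=1$ if $\langle w,x\rangle>0$ and $h_w(x)=-1$ otherwise. The candidates are $\mathcal M_A=\{h_w:\operatorname{supp}w\subset A\}$ for $A\subset\{1,\dots,d\}$, and $\dim\mathcal M_A=|A|$. Let $\mathcal P_k$ be the set of distributions with $\dim\mathcal M^\star\le k$.

All training minimizes the empirical 0-1 loss. Among the minimizers we prefer the fewest nonzero coefficients, and then the fewest positive ones. Remaining ties are broken by a fixed order on sign vectors, and then by any rule that depends only on the sign vector and the training sample.

Let $\mathcal E(\pi,P)$ be the expected type IV error of scheme $\pi$, either by reusing or with an independent sample.

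**Theorem 6.1.** *There are absolute constants $c,C>0$ such that, for $1\le k\le d$ and $N\ge Ck$,*

$$
c\min\Big\{\sqrt{\tfrac dN},\Big(\tfrac kN\Big)^{1/4}\Big\}\le\inf_\pi\sup_{P\in\mathcal P_k}\mathcal E(\pi,P)\le C\min\Big\{\sqrt{\tfrac dN},\Big(\tfrac{k\log(ed)}N\Big)^{1/4}\Big\}.
$$

*The upper bound is attained by a single split. For ordinary or reversed $K$-fold cross-validation with any $K$, and for leave-$p$-out with any $p$, the supremum is at least $c\min\{1,\sqrt{d/N}\}$.*

Structural risk minimization has error $O(\sqrt{k\log(ed)/N})$ on $\mathcal P_k$. For large $d$, cross-validation achieves only the square root of this rate, up to the logarithm. For $d\le\sqrt{kN}$, no scheme improves by more than a constant on the worst-case rate of learning without selection.

The distributions used in the proof have noisy labels, so the failure is not caused by a lack of noise. Fitting noise raises the quadratic risk, which acts as a penalty. Fitting a nearly fair label hardly changes the 0-1 risk.

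**Remark 6.2.** Let $X$ be uniform on $\{e_1,e_2\}$, with $Y=1$ at $e_1$ and $Y$ fair at $e_2$. Then $\mathcal M^\star=\mathcal M_{\{1\}}$. By Lemma 8.7 and (8.4), the second variable is selected with probability bounded away from zero, for every $N$ and every scheme. So the convergence $\hat{\mathcal M}\to\mathcal M^\star$ asserted in [MP, Section 4.1] does not hold in general; compare [S93]. This does not affect the bounds of [MP] on $\mathbb P(L(\hat{\mathcal M})\ne L(\mathcal M^\star))$. We use no result of [MP].

## 7. Final remarks

Under the quadratic loss, the Learning Space tells us how to split the sample. If it is generated by $J$ features, one should train on a fraction of order $1/\log J$ and rotate over the folds. The error of the selected model is then governed by the target model. Under the 0-1 loss, something beyond the cross-validation error is needed, such as a penalty or the two-step method of [N].

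The factor $\log J$ also limits what the bounds offer. It is $\log d$ for variable selection. It is of order $d$ for the partition lattice, where our rate does not improve on least squares.

Our results concern the exact minimizer of $\hat L$, and not the cost of finding it. We have not optimized $c_\kappa$. The logarithmic gap in Theorem 6.1 remains open. So does the extension of Theorem 4.1 to the logistic loss, since Lemma 8.1 uses that the fit is linear in the labels.

## 8. Proof of results

### 8.1. Results of Section 4

The main step is an anti-concentration inequality for a truncated norm. Step 1 of its proof combines characteristic functions with the Brascamp–Lieb inequality, a method that goes back to Ball [B] and is used in [RV].

**Lemma 8.1.** *Let $Y\in[-1,1]^p$ have independent coordinates with variances at least $\kappa$. Let $H$ be a $p\times p$ matrix with $Hv=v$ for all $v$ in a subspace $V$ of dimension $r$. Let $b\in\mathbb R^p$ and $z=HY-b$. Then*

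$$
\mathbb E\exp\Big(-\sum_{i=1}^p\min\{z_i^2,1\}\Big)\le e^{-c_0r},
$$

*where $c_0>0$ depends only on $\kappa$.*

*Proof. Step 1: contractions.* Let $\phi_i$ be the characteristic function of $Y_i$, and let $Y_i'$ be an independent copy of $Y_i$. Since $\cos u\le1-u^2/3$ for $|u|\le2$,

$$
|\phi_i(t)|^2=\mathbb E\cos\big(t(Y_i-Y_i')\big)\le e^{-2\kappa t^2/3}\qquad\text{for }|t|\le1.
$$

Put $\psi(t)=\exp(-\kappa t^2\mathbf 1\{|t|\le1\}/3)$. Define $a\in(0,1/3]$ by $e^{-a}=\mathbb E\psi(g_1)$, with $g_1$ standard normal.

Let $B$ be a matrix with $p$ columns and operator norm at most one. Write its nonzero columns as $\sqrt{\alpha_i}\,u_i$ with $|u_i|=1$. Then $\alpha_i\le1$ and $\sum_i\alpha_iu_iu_i^\top=BB^\top\preceq\mathrm{Id}$. For a standard Gaussian vector $g$ and any vector $b'$, (A1) gives

$$
\mathbb Ee^{-|BY-b'|^2/2}=\mathbb Ee^{\mathrm i\langle g,BY-b'\rangle}\le\mathbb E\prod_i\big|\phi_i(\sqrt{\alpha_i}\langle g,u_i\rangle)\big|\le\mathbb E\prod_i\psi(\langle g,u_i\rangle)^{\alpha_i}\le e^{-a\operatorname{tr}BB^\top}. \tag{8.1}
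$$

*Step 2: a subset of coordinates.* Let $\Pi$ be the orthogonal projection onto $V$. As $H\Pi=\Pi$, we have $HH^\top\succeq H\Pi H^\top=\Pi$. For a nonempty $I\subset\{1,\dots,p\}$, let $H_I$ consist of the rows in $I$, and put $\Gamma=H_IH_I^\top$. Then $\Gamma$ dominates the principal submatrix $\Pi_{II}$, whose eigenvalues lie in $[0,1]$.

Define $Q=\max\{\Gamma,1\}^{-1/2}$ by functional calculus, and put $B=QH_I$. Both $Q$ and $B$ are contractions. By monotonicity of eigenvalues,

$$
\operatorname{tr}BB^\top=\operatorname{tr}\min\{\Gamma,1\}\ge\operatorname{tr}\Pi_{II}.
$$

Since $|z_I|\ge|Qz_I|$, (8.1) gives $\mathbb Ee^{-|z_I|^2/2}\le\exp(-a\sum_{i\in I}\Pi_{ii})$. This is trivially true for empty $I$.

*Step 3: the truncation.* For every real $u$, $e^{-\min\{u^2,1\}}\le\frac12(1+e^{-u^2/2})$. Multiply these inequalities over the coordinates and expand the product:

$$
\mathbb E\exp\Big(-\sum_i\min\{z_i^2,1\}\Big)\le2^{-p}\sum_I\mathbb Ee^{-|z_I|^2/2}\le\prod_i\frac{1+e^{-a\Pi_{ii}}}2\le e^{-ar/4}.
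$$

The last step uses $e^{-u}\le1-u/2$ on $[0,1]$ and $\sum_i\Pi_{ii}=r$. ∎

Fix a model $\mathcal M$ of dimension $r$, and let $\mathcal A$ be the event that it is admissible. Put $n=N-m$, $\xi_i=Y_i-f(X_i)$ and $\delta_{ji}=T\hat h^{(j)}_{\mathcal M}(X_i)-f(X_i)$. Define

$$
\Lambda=\frac1K\sum_j\sum_{i\notin F_j}\delta_{ji}^2,\qquad\Delta=\frac1K\sum_j\sum_{i\notin F_j}(\delta_{ji}^2-2\xi_i\delta_{ji}).
$$

On $\mathcal A$ we have $\Delta=n[\hat L(\mathcal M)-L_N(f)]$.

**Lemma 8.2.** *With $c_1=\kappa^2c_0/24$, we have $\mathbb E[e^{-s\Lambda}\mathbf 1_{\mathcal A}]\le e^{-c_1sKr}$ for $0<s\le1$.*

*Proof.* Condition on inputs for which $\mathcal A$ holds. For a pair of distinct folds, let

$$
\Lambda_{jl}=\sum_{i\in F_l}\delta_{ji}^2+\sum_{i\in F_j}\delta_{li}^2.
$$

Consider the vector indexed by $F_j\cup F_l$ that lists the unclipped predictions of $\hat h^{(j)}_{\mathcal M}$ on $F_l$ and of $\hat h^{(l)}_{\mathcal M}$ on $F_j$. It is a linear function $HY$ of the labels in these two folds. If the labels are the values of some $h\in\mathcal M$, both fits equal $h$. So $H$ fixes a subspace of dimension $r$.

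By (4.1), $|f|\le\sqrt{1-\kappa}\le1-\kappa/2$. Hence, for every real $u$,

$$
(Tu-f(X_i))^2\ge\frac{\kappa^2}4\min\{(u-f(X_i))^2,1\}.
$$

Lemma 8.1 and Jensen's inequality now give $\mathbb Ee^{-s\Lambda_{jl}/2}\le e^{-s\kappa^2c_0r/8}$.

Let $\mathcal G$ be a uniformly random set of $\lfloor K/2\rfloor$ disjoint pairs of folds. Each pair belongs to $\mathcal G$ with probability at most $2/K$. Since $\Lambda=K^{-1}\sum_{\{j,l\}}\Lambda_{jl}$,

$$
\Lambda\ge\frac12\,\mathbb E_{\mathcal G}\sum_{\{j,l\}\in\mathcal G}\Lambda_{jl}.
$$

The variables $\Lambda_{jl}$ of disjoint pairs are independent. Jensen's inequality and $\lfloor K/2\rfloor\ge K/3$ finish the proof. ∎

The next lemma is the usual argument for a validation sample.

**Lemma 8.3.** *For $t=\theta/8$,*

$$
\mathbb E\exp\Big(t\big[(1-\theta)nR(\mathcal M)+\tfrac\theta2\Lambda-\Delta\big]\Big)\le1.
$$

*Proof.* Condition on the data in $F_j$. For $i\notin F_j$, write $\delta=\delta_{ji}$ and $v=\mathbb E\delta^2=\|T\hat h^{(j)}_{\mathcal M}-f\|^2$. Hoeffding's lemma gives $\mathbb E[e^{2t\xi_i\delta}\mid X_i]\le e^{2t^2\delta^2}$. Put $t'=t(1-3\theta/4)$. As $\delta^2\le4$,

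$$
\mathbb Ee^{-t[(1-\theta/2)\delta^2-2\xi_i\delta]}\le\mathbb Ee^{-t'\delta^2}\le1-t'v+2t^2v\le e^{-t(1-\theta)v}.
$$

Multiply over the $n$ independent points outside $F_j$ and remove the conditioning. Then average the exponents over $j$, using convexity of the exponential. ∎

**Proof of Theorem 4.1.** Take $t=\theta/8$, $s=t\theta/2=\theta^2/16$ and $c_\kappa=c_1/64$. By the Cauchy–Schwarz inequality and Lemmas 8.2 and 8.3,

$$
\mathbb E\Big[e^{\frac t2[(1-\theta)nR(\mathcal M)-\Delta]}\,\mathbf 1_{\mathcal A}\Big]\le e^{-c_1sKr/2}=e^{-2c_\kappa\theta^2Kr}.
$$

Define

$$
W(\mathcal M)=\frac{tn}2\big[(1-\theta)R(\mathcal M)-\hat L(\mathcal M)+L_N(f)\big]+c_\kappa\theta^2K\dim\mathcal M,
$$

which equals $-\infty$ if $\mathcal M$ is not admissible. Summing over the models,

$$
\mathbb E\exp\big(\max_{\mathcal M}W(\mathcal M)\big)\le\exp\Phi(c_\kappa\theta^2K). \tag{8.2}
$$

Note that $\theta N/32\le tn/2\le\theta N/16$, and that $\Phi\ge0$ because $\{0\}\in\mathbb C$. Markov's inequality applied to (8.2) gives (a).

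Jensen's inequality applied to (8.2) gives $\mathbb EW(\hat{\mathcal M})\le\Phi(c_\kappa\theta^2K)$. Fix $\mathcal M$. The right side of (3.1) is nonnegative and has expectation $L(f)+\mathbb ER(\mathcal M)$. It bounds $\hat L(\hat{\mathcal M})$ when $\mathcal M$ is admissible. Otherwise, $\hat L(\hat{\mathcal M})\le\hat L(\{0\})\le1$. Hence

$$
\mathbb E\hat L(\hat{\mathcal M})-L(f)\le\mathbb ER(\mathcal M)+q(\mathcal M),
$$

and (b) follows. ∎

The following bound is a known leave-one-out argument [FW, MVZ]. We include it for completeness.

**Lemma 8.4.** *If $q(\mathcal M)=0$, then $\mathbb ER(\mathcal M)\le4\inf_{h\in\mathcal M}\|h-f\|^2+8\dim\mathcal M/m$.*

*Proof.* Take $m+1$ independent points. Let $\Pi$ project $\mathbb R^{m+1}$ onto the values of $\mathcal M$ at their inputs. Put $p=\Pi_{m+1,m+1}$, which is less than one almost surely. Let $\zeta$ be the last coordinate of $(\mathrm{Id}-\Pi)(f(X_i))_i$.

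The fit to the first $m$ points predicts $(1-p)^{-1}\sum_{i\le m}\Pi_{m+1,i}Y_i$ at the last point. Given the inputs, this prediction has bias $-\zeta/(1-p)$ and variance at most $p/(1-p)$. Clipping does not increase its distance to $f(X_{m+1})$.

If $p\le1/2$, the mean squared error is thus at most $4\zeta^2+2p$. If $p>1/2$, the clipped squared error is at most $4\le8p$. By exchangeability, $\mathbb Ep=\dim\mathcal M/(m+1)$ and $\mathbb E\zeta^2\le\inf_{h\in\mathcal M}\|h-f\|^2$. ∎

**Proof of Corollary 4.2.** Take $\theta=1/2$. By (3.2), the remainder in Theorem 4.1(b) is at most $64k/(eN)\le12k/m$. Lemma 8.4 then gives the first inequality, and hence the bound on $\mathbb E\dim\hat{\mathcal M}$.

For (4.2), apply (A2) to every model of dimension $r$, with $x$ replaced by $x+r\log J+1$. Since $\sum_r\binom JrJ^{-r}\le e$, all these bounds hold together with probability at least $1-e^{-x}$. They then hold for $\hat{\mathcal M}$, whichever sample is used. Integrating in $x$ and using $L(\hat{\mathcal M})-L(f)\le R(\hat{\mathcal M})$,

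$$
\mathbb E[L(\hat h)-L(f)]\le C\,\mathbb ER(\hat{\mathcal M})+C\,\frac{(1+\mathbb E\dim\hat{\mathcal M})\log(JN)}N.
$$

The first two conclusions now give (4.2). ∎

**Proof of Corollary 4.3.** Regard $(X,G)$ as the input, with features $x_a+\eta g_a$. The new response satisfies (4.1) with $\kappa=1/4$, and its regression function is $f(x)/2$. The feature vector has a density, so $q$ vanishes on models of dimension at most $m$.

The coefficient vector $w/2$ has approximation error $\frac14(\|\langle w,\cdot\rangle-f\|^2+\eta^2|w|^2)$. By Jensen's inequality, $\|\tilde h-f\|^2\le4R(\hat{\mathcal M})$. Corollary 4.2 gives the result for $k\le m$. For $k>m$ it is trivial, because $|\tilde h-f|\le3$. ∎

### 8.2. Results of Section 5

We may take $\sigma=1$. We identify functions with their vectors of values in $\mathbb R^N$, and write $|\cdot|_F$ for the Euclidean norm over the indices in $F$.

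Fix an admissible model, viewed as a subspace $V\subset\mathbb R^N$ of dimension $r$, with orthogonal projection $\Pi$. Let $\tilde V\supset V$ consist of the vectors that agree on each fold with some element of $V$. Each $u\in\tilde V$ determines unique $g_1,\dots,g_K\in V$ with $u=g_j$ on $F_j$. Put $Q(u)=\sum_j|g_j|^2$. Let $U$ be the orthogonal complement of $V$ in $\tilde V$, which has dimension $(K-1)r$.

**Lemma 8.5.** *Let $u$ be the projection of $Y$ onto $U$. Then*

$$
N\hat L(V)=|Y-\Pi Y|^2+\frac{Q(u)+|u|^2}{K-1}. \tag{8.3}
$$

*Moreover, the restriction of the quadratic form $Q$ to $U$ has determinant at least $K^{(K-1)r}$.*

*Proof.* The projection of $Y$ onto $\tilde V$ corresponds to $(\hat h^{(j)})_j$, so $u$ corresponds to $(\hat h^{(j)}-\Pi Y)_j$. By the Pythagorean theorem,

$$
\sum_j|Y-\hat h^{(j)}|^2=K|Y-\Pi Y|^2+Q(u),\qquad\sum_j|Y-\hat h^{(j)}|_{F_j}^2=|Y-\Pi Y|^2-|u|^2.
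$$

The difference of the left sides is $(K-1)N\hat L(V)$. This proves (8.3).

Take an orthonormal basis of $V$, and let $G_j$ be its Gram matrix on $F_j$. Then $G_j\succ0$ and $\sum_jG_j=\mathrm{Id}$. If $\beta_j$ is the coordinate vector of $g_j$, the vectors $G_j^{1/2}\beta_j$ are orthonormal coordinates on $\tilde V$. In these coordinates, $Q$ has matrix $\bigoplus_jG_j^{-1}$, and $V$ is the image of the isometry $\beta\mapsto(G_j^{1/2}\beta)_j$. By (A4),

$$
\det Q|_U=\det\Big(\sum_jG_j^2\Big)\Big/\prod_j\det G_j.
$$

The $Kr$ eigenvalues of the $G_j$ sum to $r$, so $\prod_j\det G_j\le K^{-Kr}$. Also,

$$
\sum_jG_j^2=\frac{\mathrm{Id}}K+\sum_j\Big(G_j-\frac{\mathrm{Id}}K\Big)^2\succeq\frac{\mathrm{Id}}K,
$$

so the numerator is at least $K^{-r}$. ∎

**Proof of Theorem 5.1.** Put $b=f-\Pi f$ and $\Psi(V)=\theta|\Pi Y-f|^2-N\hat L(V)+|\xi|^2$. By (8.3),

$$
\frac{1-\theta}2\Psi(V)\le\frac{1-\theta^2}2|\Pi\xi|^2-\Big[(1-\theta)\langle b,\xi\rangle+\frac{(1-\theta)^2}2|b|^2\Big]-\frac{1-\theta}{2(K-1)}Q(u).
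$$

The first term on the right is independent of the other two, and its exponential has mean $\theta^{-r}$. The exponential of the second term is the density of a translation of $\xi$. After this translation, $u$ is still Gaussian with identity covariance on $U$.

For such a vector, with any mean, and any $B\succeq0$, we have $\mathbb Ee^{-\langle u,Bu\rangle/2}\le\det(\mathrm{Id}+B)^{-1/2}$. Take $B=\frac{1-\theta}{K-1}Q|_U$. Lemma 8.5 and (A4) give $\det(\mathrm{Id}+B)\ge(2-\theta)^{(K-1)r}$. Therefore

$$
\mathbb Ee^{(1-\theta)\Psi(V)/2}\le\big[\theta^{-1}(2-\theta)^{-(K-1)/2}\big]^r.
$$

Sum over the admissible models and apply Jensen's inequality to bound $\mathbb E\Psi(\hat{\mathcal M})$. For every admissible $\mathcal M$,

$$
\mathbb E\big[N\hat L(\hat{\mathcal M})-|\xi|^2\big]\le\mathbb E\big[N\hat L(\mathcal M)-|\xi|^2\big]=N\bar R(\mathcal M).
$$

This proves the first claim. For (5.1), choose $\theta$ so that $2-\theta=2^{2/(2+\epsilon)}$. Then $(2-\theta)^{-K/2}\le1/J$, and (3.2) bounds the value of $\Phi$ by $\sqrt2/\theta$. ∎

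**Proof of Proposition 5.2.** In this design, both $\hat L$ and the error are sums over the variables. A variable is selected exactly when including it lowers $\hat L$. Fix a variable $a$, and let $\bar Y$ be the mean label at $e_a$. If $f(e_a)=0$, selecting $a$ adds $n\bar Y^2$ to $N\|\hat h-f\|_N^2$.

(i) Here $Q(u)=K|u|^2$. By (8.3), $a$ is selected when $\chi>\frac{K+1}{K-1}\chi'$, where $\chi=n\bar Y^2\sim\chi_1^2$ and $\chi'\sim\chi^2_{K-1}$ are independent. This event is increasing in $\chi$, so the expected contribution of $a$ is at least its probability.

The ratio $\chi/(\chi+\chi')$ has a Beta$(\frac12,\frac{K-1}2)$ law, with density at least $\pi^{-1}(1-x)^{(K-3)/2}$. It exceeds $(K+1)/(2K)$ with probability at least

$$
\frac2{\pi(K-1)}\Big(\frac{K-1}{2K}\Big)^{(K-1)/2}\ge\frac{2^{-K/2}}{2K}.
$$

(ii) Suppose $S$ contains $n_S$ copies of $e_a$, with mean label $\bar Y+\delta_S$. The variables $\delta_S$ are jointly independent of $\bar Y$, and $\mathbb E\delta_S^2=(n-n_S)/(nn_S)$. Including $a$ lowers $\hat L$ by

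$$
\sum_S\frac{\pi_S}{N-|S|}\Big[(n-n_S)\bar Y^2-2n_S\delta_S\bar Y-(n+n_S)\delta_S^2\Big]=:\alpha\bar Y^2+\beta\bar Y-\gamma.
$$

Here $\alpha>0$ is deterministic, $\gamma\ge0$ and $\mathbb E\gamma\le\alpha(1+1/\tau)/n$. So $\gamma\le\alpha(2+2/\tau)/n$ with probability at least $1/2$. In that case, $a$ is selected if $\beta\bar Y\ge0$ and $n\bar Y^2>2+2/\tau$, and it then contributes more than one. The symmetry of $\bar Y$ gives the bound.

(iii) Let the training fraction be $\tau$, and let $\bar Y_t$ and $\bar Y_v$ be the training and validation means at $e_a$. The variable is selected when $\bar Y_t(2\bar Y_v-\bar Y_t)>0$. Take $f(e_1)=(\tau n)^{-1/2}$ and $f(e_a)=0$ for $a>1$.

For $a=1$, the event $\bar Y_t<0<\bar Y_v$ has probability at least $c$. On it, the variable is missed at cost $1/\tau$. For $a>1$, the event $\{\sqrt n\,\bar Y_v>1,\ 1<\sqrt n\,\bar Y_t<2\}$ has probability at least $c\sqrt\tau$. On it, the variable is selected at cost at least one. Thus $\mathcal R\ge c[1/\tau+(d-1)\sqrt\tau]\ge c'd^{2/3}$. ∎

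### 8.3. Results of Section 6

Let $\mathbb P_0$ denote the law with the same inputs and independent fair labels.

**Lemma 8.6.** *Consider $n$ sample points and a set of inputs of probability $p$ on which $|\mathbb E[Y\mid X]|\le\beta\le1/2$. Suppose that $np\beta^2\le1/4$. Let $E$ be an event that depends only on these $n$ inputs and on the labels of those that fall in the set. Then $\mathbb P(E)\ge\mathbb P_0(E)^2/2$.*

*Proof.* Given the inputs, each relevant label contributes a factor of at most $(1-\beta^2)^{-1}$ to the second moment of the likelihood ratio $d\mathbb P_0/d\mathbb P$. This moment is therefore at most $(1+2p\beta^2)^n\le2$. Apply the Cauchy–Schwarz inequality. ∎

The next lemma shows that no choice of weights reliably rejects a useless variable.

**Lemma 8.7.** *Let $(Y_i)_{i\in I}$ be independent fair signs, and put $y(S)=\sum_{i\in S\cap I}Y_i$. Let $\omega_S\ge0$ be weights such that $\emptyset\ne S\cap I\ne I$ for some $S$ with $\omega_S>0$. Then*

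$$
D=\sum_S\omega_S\,\mathbf 1\{y(S)>0\}\,y(S^c)\qquad\text{satisfies}\qquad\mathbb P(D>0)\ge\frac1{768e^2}.
$$

*Proof.* Discard the sets with $S\cap I=\emptyset$, which contribute nothing. Put $v_i=\sum_{S\not\ni i}\omega_S$ for $i\in I$, so that $v\ne0$. Let

$$
D'=\sum_S\omega_S\,y(S^c)=\sum_{i\in I}v_iY_i.
$$

If $D>0$, then $y(S)$ and $y(S^c)$ are both positive for some $S$, so $y(I)>0$. Every $S$ with $y(S)\le0$ then has $y(S^c)>0$, which gives $D\le D'$. Hence $D\le|D'|\,\mathbf 1\{D>0\}$ always.

Put $t=v/|v|$ and $\rho=\prod_i(1+t_iY_i)$. Under the density $\rho$, the signs are independent with means $t_i\ge0$. A nonempty sum of them is then positive with probability at least $1/4$. Therefore

$$
\mathbb E[D\rho]\ge\frac14\sum_S\omega_S\sum_{i\in I\setminus S}t_i=\frac{|v|}4.
$$

On the other hand, $\mathbb E\rho^2\le e$ and $\mathbb ED'^4\le3|v|^4$. Hölder's inequality gives

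$$
\mathbb E[D\rho]\le3^{1/4}e^{1/2}\,|v|\,\mathbb P(D>0)^{1/4}.
$$

Comparing the two bounds proves the lemma. ∎

**Proof of Theorem 6.1.** Fix a scheme and put $\omega_S=\pi_S/(N-|S|)$. Call two indices equivalent if no split of positive weight separates them. Let $B$ be a largest equivalence class, let $U$ be its complement, and put $\nu=|U|\ge1$.

*Step 1: schemes with large $\nu$ overfit.* We show that, for every integer $1\le r\le\min\{d,\nu\}$, some $P\in\mathcal P_0$ has $\mathcal E(\pi,P)\ge c\sqrt{r/N}$.

Let $X$ be uniform on $\{e_1,\dots,e_r\}$, and let $\mathbb E[Y\mid X]=-\beta$ with $\beta=\frac12\sqrt{r/N}$. The classifier $h_0\equiv-1$ is optimal. Let $y_a(S)$ be the sum of the labels in $S$ with input $e_a$. The hypothesis trained on $S$ in $\mathcal M_A$ predicts $1$ at $e_a$ exactly when $a\in A$ and $y_a(S)>0$. Hence

$$
\hat L(\mathcal M_A)=\hat L(\mathcal M_\emptyset)-\sum_{a\in A}D_a,\qquad D_a=\sum_S\omega_S\mathbf 1\{y_a(S)>0\}\,y_a(S^c). \tag{8.4}
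$$

So $a$ is selected exactly when $D_a>0$.

The equivalence classes can be divided into two groups, each containing at least $\nu/3$ indices. If $|B|\ge N/3$, take $B$ and $U$. Otherwise, add classes to the first group until its size first reaches $N/3$.

With probability at least $(1-e^{-1/3})^2$, the input $e_a$ occurs in both groups. Some split then separates two of its occurrences, and Lemma 8.7 applies given the inputs. Thus $\mathbb P_0(D_a>0)\ge c$, and Lemma 8.6 gives $\mathbb P(D_a>0)\ge c'$.

When $D_a>0$, the sum of all labels at $e_a$ is positive, so learning by reusing predicts $1$ there. In an independent sample, this sum is positive with $\mathbb P_0$-probability at least $(1-e^{-1})/4$. By Lemma 8.6, its $\mathbb P$-probability is also bounded below. Each $e_a$ at which $1$ is predicted costs $\beta/r$. So $\mathcal E(\pi,P)\ge c\beta$ in both cases.

*Step 2: schemes with small $\nu$ miss the target.* Suppose $\nu\le\sqrt{kN}$, and put $\gamma=\frac12(k/N)^{1/4}$. Let $X$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$, with

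$$
\mathbb E[Y\mid X=e_a]=\gamma/4,\qquad\mathbb E[Y\mid X=-e_a]=-\gamma.
$$

The vector $w=e_1+\dots+e_k$ gives the Bayes classifier, so $P\in\mathcal P_k$. Each variable $a\le k$ that is not selected adds $\gamma/(8k)$ to the type III error. It suffices to show that this happens with probability at least $c$.

Fix $a$, and let $y^\pm(S)$ be the sum of the labels in $S$ with input $\pm e_a$. In a model that contains $a$, training on $S$ gives a positive or a negative coefficient according to the indicators

$$
\iota_+(S)=\mathbf 1\big\{y^+(S)>\max\{0,y^-(S)\}\big\},\qquad\iota_-(S)=\mathbf 1\big\{y^-(S)>0,\ y^-(S)\ge y^+(S)\big\}.
$$

As in Step 1, $a$ is selected exactly when

$$
D_a=\sum_S\omega_S\big[\iota_+(S)\,y^+(S^c)+\iota_-(S)\,y^-(S^c)\big]>0.
$$

Put $\mu=\gamma|B|/(2k)$. For $N\ge4k$ we have $\mu\ge\frac18(N/k)^{3/4}$. Let $F$ be the event that

- $|y^+(B)-\mu/4|<\mu/8$ and $|y^-(B)+\mu|<\mu/8$, and
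- at most $\mu/8$ indices in $U$ have input $\pm e_a$.

The sums $y^\pm(B)$ have variance at most $N/(2k)$, and the last count has mean at most $\sqrt{N/k}$. By the inequalities of Chebyshev and Markov, $\mathbb P(F^c)\le C'(k/N)^{1/4}$.

On $F$, every $S'\supset B$ has $0<y^+(S')<\mu/2$ and $y^-(S')<-\mu/2$. Every split of positive weight has either $S\supset B$ or $S\subset U$. So, on $F$,

$$
D_a\le D'+\frac\mu2(W_+-W_-),\qquad D'=\sum_{S\supset B}\omega_S\,y^+(S^c),\qquad W_\pm=\sum_{S\subset U}\omega_S\,\iota_\pm(S).
$$

Consider the event $E=\{D'\le0,\ W_+\le W_-\}$. It depends only on the points of $U$ with input $\pm e_a$.

Exchanging $e_a$ and $-e_a$ preserves $\mathbb P_0$. It turns $W_+$ into a quantity at most $W_-$, and $W_-$ into a quantity at least $W_+$. Hence $\mathbb P_0(W_+\le W_-)\ge1/2$.

Now condition on the inputs and on the labels at $-e_a$. Both events that define $E$ are decreasing in the labels at $e_a$, and $D'$ is symmetric under $\mathbb P_0$. By (A5), $\mathbb P_0(E)\ge1/4$.

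Since $\nu\gamma^2/k\le1/4$, Lemma 8.6 gives $\mathbb P(E)\ge1/32$. Thus $\mathbb P(D_a\le0)\ge\mathbb P(E\cap F)\ge1/64$ when $N\ge Ck$. It follows that $\mathcal E(\pi,P)\ge c(k/N)^{1/4}$.

*Step 3: the lower bounds.* If $\nu\le\sqrt{kN}$, use Step 2. Otherwise, use Step 1 with $r=\min\{d,\lceil\sqrt{kN}\rceil\}$. For $K$-fold schemes and leave-$p$-out we have $\nu\ge N/2$, and Step 1 with $r=\min\{d,\nu\}$ gives the last assertion.

*Step 4: the upper bound.* A single split into halves gives error at most $C\sqrt{d/N}$, by (A3) applied to the largest model.

Next take a single split with $|S|=t\le N/2$. The values of a linear function at $t$ points can be reproduced with at most $t$ of its variables. So the hypothesis trained in $\mathcal M_A$ has a support $A'\subset A$ of size at most $t$. By the tie-breaking rule, it is also the hypothesis trained in $\mathcal M_{A'}$. Hence $\dim\hat{\mathcal M}\le t$.

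There are at most $(d+1)^t$ models of dimension at most $t$. Hoeffding's inequality on the validation sample and (A3) on the training sample give

$$
\mathbb EL(\hat{\mathcal M})\le\mathbb E\hat L(\mathcal M^\star)+C\sqrt{\frac{t\log(ed)}N}\le L(h^\star)+C\sqrt{\frac kt}+C\sqrt{\frac{t\log(ed)}N}.
$$

By (A3) and a union bound over the same models, the final hypothesis satisfies

$$
\mathbb E\big[L(\hat h)-L(\hat{\mathcal M})\big]\le C\sqrt{\frac{t\log(ed)}N}
$$

with either sample. Choose $t=\lceil\sqrt{kN/\log(ed)}\,\rceil$, which is at most $N/2$ when $N\ge16k$. This gives the claimed bound if $kN\ge\log(ed)$. Otherwise the bound is trivial. ∎

## Appendix A. Standard results

**(A1) Geometric Brascamp–Lieb inequality** [B]. Let $u_i$ be unit vectors, and let $\alpha_i>0$ satisfy $\sum_i\alpha_iu_iu_i^\top\preceq\mathrm{Id}$. For a standard Gaussian vector $g$ and bounded measurable $\psi_i\ge0$,

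$$
\mathbb E\prod_i\psi_i(\langle g,u_i\rangle)^{\alpha_i}\le\prod_i\big(\mathbb E\psi_i(g_1)\big)^{\alpha_i}.
$$

When the sum equals $\mathrm{Id}$, this is Ball's form of the inequality, applied to $\psi_i$ times the normal density. In general, complete the sum to $\mathrm{Id}$ and use the function $1$ for the added vectors.

**(A2) Clipped linear classes.** Let $|Y|\le1$ and $N\ge2$. Let $\hat h$ minimize the empirical clipped loss on $N$ points over a vector space $\mathcal M$ of dimension $r$. With probability at least $1-e^{-x}$,

$$
L(\hat h)-L(f)\le C\,[L(\mathcal M)-L(f)]+C\,\frac{(r+1)\log N+x}N.
$$

This combines [GKKW, Theorems 9.4, 9.5 and 11.4] with Bernstein's inequality for one comparison function.

**(A3) VC bound** [BLM, Chapters 6 and 13]. For a class of VC dimension at most $r$ and $n$ independent points, with probability at least $1-e^{-x}$, all empirical 0-1 risks are within $C\sqrt{(r+x+1)/n}$ of the true risks.

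**(A4) Determinants.** Let $Q$ be positive definite on an orthogonal sum $V\oplus U$, and let a bar denote compression to a subspace. Jacobi's identity states that $\det Q|_U=\det Q\cdot\det(Q^{-1}|_V)$. For $B\succeq0$ of size $p$, Minkowski's inequality states that $\det(\mathrm{Id}+B)^{1/p}\ge1+(\det B)^{1/p}$.

**(A5) Harris's inequality** [BLM, Chapter 2]. Two decreasing functions of independent real random variables have nonnegative covariance.
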